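# Cooling the teacher obeys an arcsine law: tight statistical query bounds for progressive distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive distillation trains a student on a sequence of teacher checkpoints. Panigrahi et al. (2024) attribute its speed to an implicit curriculum, and their main experiments set the teacher's temperature $\tau$ far below 1. We determine how large the gain from such cooling can be. We consider statistical query students, which observe approximate expectations of bounded statistics that are linear in the teacher's probabilities, as KL gradients are. Suppose that learning costs $Q$ at temperatures of at least 1. For every task and every two-class teacher, a fixed $\tau<1$ cannot reduce the cost below $Q^{(2/\pi)\arcsin\tau}$, up to logarithmic factors. For any other fixed number of classes, $\tau$ is replaced by an explicit power of $\tau$. We then construct probabilistic context-free grammars (PCFGs) that attain this exponent at every fixed temperature. The task is to predict the last token, and the checkpoints are the Bayes-optimal $n$-gram predictors. On these grammars, a sufficiently cold $n$-gram curriculum has polynomial cost, while one-shot distillation has exponential cost at every temperature.

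## 1 Introduction

Knowledge distillation (Hinton et al., 2015) trains a student to imitate a teacher's predictions. Panigrahi et al. (2024) showed that a partly trained teacher can be more useful than a converged one. On sparse parity, an intermediate checkpoint correlates with the individual variables of the support, and they derive a sample complexity benefit from this. On PCFGs, they observe that checkpoints use increasingly long $n$-gram contexts. Their evidence that this curriculum helps is empirical.

Distillation traditionally uses a *warm* teacher, with temperature $\tau\ge1$. Their progressive runs mainly use a *cold* one, with $\tau=10^{-4}$ or $10^{-20}$, to exclude the regularizing effect of soft labels. The choice matters: in their PCFG ablations, progressive distillation at $\tau=1$ can lose to one-shot distillation. They leave the effect of temperature on optimization open.

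We ask how far an implicit curriculum can be strengthened by cooling. We work in the statistical query model, which also underlies their one-shot lower bound, and charge $q/\xi^2$ for $q$ queries of tolerance $\xi$. For a fixed number $C\ge2$ of classes, the answer is the exponent

$$
\omega(\tau)=\frac2\pi\arcsin(\tau^{\alpha}),\qquad \alpha=\frac{\pi}{2\theta},\qquad \theta=\arg\big(\log(C-1)+\pi\mathrm i\big). \tag{1}
$$

For two classes, $\alpha=1$.

1. **Cooling has a universal limit.** For any task and any checkpoints, a fixed temperature $\tau<1$ can at best reduce the warm cost $Q$ to $Q^{\omega(\tau)}$, up to logarithmic factors (Corollary 3.2). With two classes, halving the temperature can at best take a cube root of the cost.

2. **The $n$-gram curriculum attains the limit.** We construct PCFGs with $\mathrm{poly}(d)$ non-terminals and real rule probabilities. With Bayes-optimal $n$-gram checkpoints, learning to predict the last token costs $2^{\omega(\tau)d}$, up to polynomial factors. One-shot distillation costs $2^d$, up to such factors, at every temperature. At $\tau=1/d$, a single intermediate checkpoint makes the cost polynomial (Corollary 4.3).

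**Related works.** The closest results are Theorem B.1 of Panigrahi et al. (2024) and its analogue for curricula extracted from hidden layers (Gupta and Karmalkar, 2025). Both concern $k$-sparse parity. They compare $2^{O(k)}\mathrm{poly}(d)$ samples with a one-shot bound of $d^{\min(2c,k-1)}$ for a teacher of loss $d^{-c}$. Neither theorem treats temperature or grammars. Their teachers are trained by gradient descent, whereas the checkpoints in our example are idealized. Our universal limit applies to both kinds of teacher. To our knowledge, no earlier work gives a sharp exponent for cooling, or proves that the $n$-gram curriculum separates progressive from one-shot distillation.

Harutyunyan et al. (2023) study how temperature and checkpoints affect the generalization of kernel students. Feng et al. (2026) and Cao et al. (2026) design teacher schedules for language models. Parley et al. (2026) study how grammars are learned from local statistics without a teacher. Nonlinear transformations of labels are known to expose low-degree signal in single-index models (Damian et al., 2024), and cooling is such a transformation.

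Several of our tools are classical. Extrapolation through a zero-free region of a partition function is the idea behind the interpolation method of Barvinok (2016). The exponent (1) is a harmonic measure, as in the theory of stable analytic continuation (Trefethen, 2020). Complex analysis gives sharp exponents for population recovery in a similar way (Polyanskiy et al., 2017; De et al., 2017). Our rational function is of the type used by Newman (1964) and Stenger (1993). Hiding parities in a finite-state source follows Mossel and Roch (2005), and the Parseval argument for query lower bounds follows Blum et al. (1994).

**Outline.** Section 2 defines the model. Section 3 gives the limit on cooling, and Section 4 gives the grammars that attain it. Section 5 discusses limitations. Appendices A and B contain the full proofs.

## 2 Preliminaries

Labels lie in $\mathbb Z_C=\{0,\dots,C-1\}$. A checkpoint $f$ maps an input $x$ to a vector of logits in $(\mathbb R\cup\{-\infty\})^C$, at least one of which is finite. Its prediction at temperature $\tau$ is $p(x;\tau)=\mathrm{softmax}(f(x)/\tau)$.

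A *problem* is a family of instances. Each instance consists of a distribution over pairs $(x,y)$ and an indexed list of checkpoints. The student knows the family but not the instance.

**Definition 2.1 (Queries and cost).** A *teacher query* specifies a checkpoint index, a temperature $\tau$, and a function $g$ with values in $[-1,1]^C$. Its value is $\mathbb E\langle g(x),p(x;\tau)\rangle$. A *data query* has value $\mathbb E\,g_y(x)$.

A student makes $q\ge1$ adaptive queries and receives each value up to an adversarial error of at most $\xi\in(0,1]$. Its *cost* is $q/\xi^2$. It *succeeds* if, on every instance, it outputs a predictor of accuracy at least $0.9$ with probability at least $2/3$. We write $\mathrm{cost}(\tau)$ for the infimum of the costs of successful students that use only temperatures $\ge\tau$.

Teacher queries are exactly the statistical queries (Kearns, 1998) to inputs labeled by sampling from the teacher. They also cover the loss used in the experiments of Panigrahi et al. (2024). The gradient of $\mathrm{KL}(p(x;\tau)\,\|\,p_{\mathcal S}(x))$ in the student's parameters is linear in $p(x;\tau)$. Each coordinate is therefore a query, after scaling, whenever the derivatives of $\log p_{\mathcal S}$ are bounded. Up to logarithms, $q/\xi^2$ counts the samples used when each query is estimated from a fresh batch.

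The quantity $\mathrm{cost}(\tau)$ allows any schedule of checkpoints. A *one-shot* student uses only the data and the final checkpoint, at any temperatures.

**Definition 2.2 (Ideal $n$-gram curriculum).** Let $y$ be the last token of a sentence and $x$ the preceding tokens. Checkpoint $n$ has logits $\log\Pr[y=\cdot\mid\text{the last }n-1\text{ tokens of }x]$. The final checkpoint sees all of $x$.

**Why temperature matters.** At $\tau=1$, a query $g$ to checkpoint $n$ has the same value as the data query $\mathbb E[g(x)\mid\text{the last }n-1\text{ tokens}]$. A student that uses the checkpoint's own window thus learns nothing from it that truncated data would not provide. The identity fails at other temperatures.

**Notation.** The number $C$ is fixed, and we set $\omega(\tau)=1$ for $\tau\ge1$. Throughout, $\epsilon>0$ is sufficiently small and $\Lambda=\log(1/\epsilon)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $\Lambda^{\pm A}$, where $A$ depends only on $C$.

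## 3 A limit on cooling for every teacher

**(R1) Cold predictions are linear combinations of warm ones.** The coefficients do not depend on the teacher, and their size is governed by $\omega$.

**Theorem 3.1.** There are $m=O(\Lambda\log\Lambda)$ temperatures $\tau_1,\dots,\tau_m\in[1,\Lambda]$ with the following property. For every $\tau\in(0,1)$ there are reals $a_j$ with $\sum_j|a_j|=\tilde O(\epsilon^{\omega(\tau)-1})$ such that every logit vector $z$ satisfies

$$
\Big\|\mathrm{softmax}(z/\tau)-\sum_{j=1}^m a_j\,\mathrm{softmax}(z/\tau_j)\Big\|_1=\tilde O\big(\epsilon^{\omega(\tau)}\big).
$$

*Proof sketch.* Treat the inverse temperature $\beta$ as a complex number. Whatever the logits, the denominator of $\mathrm{softmax}(\beta z)$ has no zero in the sector $|\arg\beta|<\theta$. Warm temperatures form the segment $(0,1]$ of this sector. We interpolate at points of the segment and evaluate at $1/\tau$. The exponent $\omega(\tau)$ is the harmonic measure of the segment as seen from $1/\tau$. Appendix A gives explicit nodes and coefficients. ∎

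The theorem applies directly to the monomial correlations that define the implicit curriculum on sparse parity. If such a correlation has magnitude at most $\epsilon$ at all warm temperatures, then it has magnitude $\tilde O(\epsilon^{\omega(\tau)})$ at temperature $\tau$.

**(R2) Every warm lower bound implies a cold lower bound.**

**Corollary 3.2.** Fix $C$ and $\tau\in(0,1)$. There are constants $c,A>0$ such that every problem with $Q=\mathrm{cost}(1)<\infty$ satisfies

$$
\mathrm{cost}(\tau)\ \ge\ \frac{c\,Q^{\omega(\tau)}}{\log^A(eQ)}.
$$

At $\tau=1/2$, the exponent is $1/3$ for $C=2$, about $0.295$ for $C=3$, and about $0.016$ for $C=30{,}000$. Larger vocabularies leave much more room for cooling to help. By rescaling the logits, the same bound compares any two temperatures with ratio $\tau$.

## 4 The $n$-gram curriculum attains the limit on PCFGs

We design a checkpoint whose confidence depends on the support of a parity. The dependence cancels on average at warm temperatures, and it emerges under cooling as fast as Theorem 3.1 permits.

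### 4.1 The grammar

Let

$$
K(t)=\frac1{1+(C-1)e^{-t}}
$$

be the probability of a class whose logit exceeds each of the others by $t$.

**Lemma 4.1.** There is a signed measure $\mu$ on $[0,\infty)$, with $O(\Lambda^3)$ atoms and total variation norm at most $1/(10C)$, such that $F(\beta)=\int K(\beta z)\,d\mu(z)$ satisfies:

1. $F(0)=F(1)=0$.
2. $|F(1/\tau)|=\tilde O(\epsilon^{\omega(\tau)})$ for all $\tau\ge\epsilon$.
3. For each $\tau_0<1$, once $\epsilon$ is small enough, $F(1/\tau)\ge\tilde\Omega(\epsilon^{\omega(\tau)})$ for all $\tau\in[\epsilon,\tau_0]$.

Let $z_1,\dots,z_N$ list the atoms of $\mu$ together with $0$. The signed measure $CK(z)\,d\mu(z)$ has total mass $CF(1)=0$, so its positive and negative parts have the same mass, which is at most $1/20$. Complete each part to a probability distribution by adding mass at $z=0$. This gives distributions $\lambda_1$ and $\lambda_0$ with

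$$
d\lambda_1-d\lambda_0=CK(z)\,d\mu(z). \tag{2}
$$

Fix a support $S\subseteq[d]$ of size $k$. A *block* is a string $(u_0,u_1,\dots,u_d)$ over $\mathbb Z_C$. Its *$S$-sum* is $u_0+\sum_{j\in S}u_j \bmod C$. To *encode* a digit, draw a fresh uniform block whose $S$-sum is that digit. The grammar $\mathcal G_S$ generates a sentence as follows.

1. Independently and uniformly, draw a label $y\in\mathbb Z_C$, a string $v\in\{0,1\}^d$, and an index $I\in S$.
2. Draw $J\in[N]$ so that $z_J\sim\lambda_{v_I}$.
3. Draw a cue $c\in\{0,1\}$. If $y=0$, then $c=1$. Otherwise $c=1$ with probability $e^{-z_J}$.
4. With $r=\lceil\log_C N\rceil$, output

$$
[\text{encoding of }y]\quad c\quad[\text{encodings of the }r\text{ base-}C\text{ digits of }J-1]\quad v\quad y.
$$

This distribution is generated by a right-linear PCFG over $\mathbb Z_C$ with $\mathrm{poly}(d,\Lambda)$ non-terminals. The first rule draws $(y,I,v_I,J)$. Each non-terminal stores these values, the current position, and the running $S$-sum. Within a block, all tokens are uniform except the last one indexed by $S$, which is forced.

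The ideal $n$-gram curriculum has three phases, and their boundaries do not depend on $S$.

- **The window excludes $c$.** The visible tokens are independent of $y$, so the prediction is uniform.
- **The window includes $c$ but not the first token.** The visible part of the first block is independent of everything outside that block, and $J$ can be decoded. If $c=1$, Bayes' rule gives logits $(z_J,0,\dots,0)$ up to a shift. If $c=0$, the prediction is uniform over the nonzero classes. We call this the *intermediate checkpoint*.
- **The window is the whole context.** The prediction is the one-hot vector of $y$, which is the $S$-sum of the first block.

For $C=2$, the final teacher computes a parity exactly.

### 4.2 The cost of learning at each temperature

**(R3) One cold checkpoint reveals the support, and no schedule does substantially better.**

**Theorem 4.2.** Fix $C\ge2$ and $\tau_0<1$, let $\epsilon$ be small enough, and let $1\le k\le d$. Consider the problem $\{\mathcal G_S:|S|=k\}$ with the ideal $n$-gram curriculum. There is a constant $A=A(C)$ such that:

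1. For every $\tau\in[\epsilon,\tau_0]$, a student recovers $S$, and hence predicts perfectly, from $d$ queries to the intermediate checkpoint at temperature $\tau$ with tolerance $\epsilon^{\omega(\tau)}/(k\Lambda^A)$.
2. For every $\tau\in[\epsilon,1]$, any successful student with temperatures $\ge\tau$ and tolerance $\xi\ge\Lambda^A\epsilon^{\omega(\tau)}$ has cost at least $\binom dk/\Lambda^A$.
3. Any successful one-shot student has cost at least $\binom dk/\Lambda^A$, whatever its tolerance. This remains true if it may also query all checkpoints at $\tau=1$.

*Proof sketch.* The intermediate checkpoint has the degree-1 correlations

$$
\mathbb E\big[p_0(x;\tau)\,(2v_j-1)\big]=\frac{F(1/\tau)}{2k}\,\mathbf 1\{j\in S\}, \tag{3}
$$

which gives part 1. A query could undo the cancellation in $F$ if it could read $J$. But $J$ and $y$ are encoded by parities, and any one query correlates with the encodings for only a few supports. For every other support, the query's dependence on $S$ is bounded by $2|F|$ plus a small remainder. See Appendix B. ∎

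Up to sign, (3) is the KL gradient at zero weights of a linear softmax student with features $2v_j-1$. One gradient step therefore identifies the support. The checkpoint that provides it has accuracy at most $1/C+0.05$.

**(R4) One family of grammars traces the entire arcsine curve.**

**Corollary 4.3.** Fix $C$, and take $k=\lfloor d/2\rfloor$ and $\epsilon=2^{-d/2}$. As $d\to\infty$, the following hold up to factors $d^{\pm O(1)}$.

| Student | Optimal cost |
|---|---|
| One-shot, any temperatures | $2^d$ |
| Progressive, temperatures $\ge1$ | $2^d$ |
| Progressive, temperatures $\ge\tau$, for fixed $\tau\in(0,1)$ | $2^{\omega(\tau)d}$ |
| Progressive, temperature $1/d$ | $\mathrm{poly}(d)$ |

In particular, the exponent in Corollary 3.2 cannot be increased for any $C$ or $\tau$.

## 5 Discussions

**Temperature as part of the mechanism.** Low temperature was introduced as an experimental control. In our example it is necessary for the acceleration. The checkpoints are the same in all the progressive rows of Corollary 4.3, and so are their losses and their $n$-gram progress measures at $\tau=1$. These quantities alone cannot determine the benefit of a curriculum.

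**Scope of the model.** The lower bounds concern queries that are linear in the teacher's probabilities. They do not cover losses on raw logits, or algorithms such as Gaussian elimination that process individual examples. The universal limit also weakens as $\tau\to0$, and the last row of Corollary 4.3 shows that it must.

**Trained teachers and natural grammars.** Our example is a worst case, with exact Bayes checkpoints and a single scored position. Some of its logits are very large, which serves only to defeat very hot temperatures. If temperatures are capped at $T\ge1$, finite logits of size at most $T\Lambda$ suffice (Appendix B.2). We do not know whether a trained Transformer comes close to the arcsine exponent.

## Appendix A. Proofs of results in Section 3

We first bound the softmax at complex temperatures. We then construct a rational function that serves both the universal limit and the example.

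**Notations.** Let $L=\log(C-1)$, so that $\cot\theta=L/\pi$ and $\alpha\ge1$. Complex powers use the principal branch. Implicit constants depend only on $C$ unless stated otherwise.

### A.1 The zero-free sector

**Lemma A.1.** For every logit vector $z$, the map $\beta\mapsto\mathrm{softmax}(\beta z)$ is analytic on $|\arg\beta|<\theta$. If $\theta/2\le\theta'<\theta$, its $\ell_1$ norm is $O(1/(\theta-\theta'))$ on $|\arg\beta|\le\theta'$.

*Proof.* Coordinates with logit $-\infty$ are identically zero, so we discard them. Shift the largest logit to $0$. Every numerator then has modulus at most 1. The denominator is $Z=1+\sum_l e^{-\beta t_l}$, where the sum has at most $C-1$ terms and each $t_l\ge0$.

By conjugation, assume $0\le\arg\beta\le\theta'$, and put $a=\cot\theta'$. Each term has the form $\varrho e^{-\mathrm i\psi}$ with $\psi\ge0$ and $0<\varrho\le e^{-a\psi}$. The function $e^{-a\psi}(\cos\psi+a\sin\psi)$ has derivative $-(1+a^2)e^{-a\psi}\sin\psi$, so its minimum on $[0,\infty)$ is $-e^{-a\pi}$. Hence

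$$
\mathrm{Re}\big[(1+\mathrm ia)\varrho e^{-\mathrm i\psi}\big]=\varrho(\cos\psi+a\sin\psi)\ge-e^{-a\pi}.
$$

Summing gives $\mathrm{Re}[(1+\mathrm ia)Z]\ge1-e^{L-a\pi}$. Since $\cot\theta'-\cot\theta\ge\theta-\theta'$, we obtain

$$
|Z|\ge\sin\theta'\,\big(1-e^{-\pi(\theta-\theta')}\big),
$$

which proves both claims. ∎

### A.2 A rational function

Set

$$
\Delta=\frac{\pi^2}{2\Lambda},\qquad u_j=\Big(j-\frac12\Big)\Delta,\qquad b_j=\operatorname{sech}u_j,\qquad B(w)=\prod_{j=1}^m\frac{w-b_j}{w+b_j}.
$$

Then $|B|\le1$ on $\mathrm{Re}\,w\ge0$, with equality on the imaginary axis.

**Lemma A.2.** Suppose $m\Delta\ge\log\Lambda$.

1. If $|\gamma/\alpha-1|\le1/\Lambda$, then $B(\tau^{-\gamma})$ is positive and equals $\tilde\Theta(\epsilon^{\omega(\tau)})$, uniformly in $\tau\in(0,1]$.
2. $|B'(b_j)|\ge\epsilon/2$ for every $j\in[m]$.
3. If $m\Delta\ge3\Lambda$, then $w|B(w)|=\tilde O(\epsilon)$ for all $w\in(0,1]$.

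*Proof.* For $s\in(0,1]$, the function $\phi_s(u)=2\operatorname{artanh}(s\operatorname{sech}u)$ is decreasing on $u>0$. For $s<1$, the substitution $t=\sinh u$ gives

$$
\frac{d}{ds}\int_0^\infty\phi_s(u)\,du=\int_0^\infty\frac{2\,dt}{t^2+1-s^2}=\frac{\pi}{\sqrt{1-s^2}}.
$$

Thus $\int_0^\infty\phi_s=\pi\arcsin s$, including at $s=1$ by monotone convergence.

Let $\ell(u)=-\log\tanh(|u|/2)$. Then $\phi_s\le\phi_1=2\ell$, and so $\int_0^\infty\ell=\pi^2/4$. We have $\ell(u)=O(\log(1/u))$ near $0$ and $\ell(u)=O(e^{-u})$ for large $u$. Therefore

$$
\ell(\Delta/2)+\frac1\Delta\int_0^\Delta\ell+\frac1\Delta\int_{\log\Lambda}^\infty\ell=O(\log\Lambda). \tag{4}
$$

*Part 1.* We have $-\log B(1/s)=\sum_{j=1}^m\phi_s(u_j)$. By monotonicity, this sum lies between $\Delta^{-1}\int_\Delta^{\log\Lambda}\phi_s$ and $\phi_s(\Delta/2)+\Delta^{-1}\int_0^\infty\phi_s$. By (4),

$$
-\log B(1/s)=\Lambda\cdot\frac2\pi\arcsin s+O(\log\Lambda).
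$$

Put $s=\tau^\gamma$. The derivative of $\arcsin(\tau^\gamma)$ in $\gamma$ is $s\log s/(\gamma\sqrt{1-s^2})$, which is uniformly bounded. Replacing $\gamma$ by $\alpha$ therefore changes the right side by $O(1)$.

*Part 2.* For $w=\operatorname{sech}u$,

$$
\frac{w-b_j}{w+b_j}=\tanh\frac{u_j+u}2\,\tanh\frac{u_j-u}2.
$$

Since $u_{1-j}=-u_j$, this gives

$$
-\log|B(\operatorname{sech}u)|=\sum_{j=1-m}^m\ell(u-u_j). \tag{5}
$$

The quantity $2b_j|B'(b_j)|$ is the modulus of the product of the other $m-1$ factors at $b_j$. By the same factorization, its negative logarithm is at most

$$
2\sum_{l\ge1}\ell(l\Delta)\le\frac2\Delta\int_0^\infty\ell=\Lambda.
$$

The claim follows because $b_j\le1$.

*Part 3.* Write $w=\operatorname{sech}u$ with $u\ge0$. If $u\ge\Lambda$, then $w\le2\epsilon$ and $|B(w)|\le1$. Otherwise, for each $l\le\Lambda/\Delta$, the $l$-th nearest node on either side of $u$ is within distance $l\Delta$. The sum in (5) is then at least $2\Delta^{-1}\int_\Delta^\Lambda\ell$, which is $\Lambda-O(\log\Lambda)$ by (4). ∎

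### A.3 Proof of Theorem 3.1

Take $m=\lceil(\log\Lambda)/\Delta\rceil$, $\gamma=\alpha(1+1/\Lambda)$ and $\tau_j=b_j^{-1/\gamma}$. Then $1\le\tau_j\le\cosh u_m\le\Lambda$. Let $w_*=\tau^{-\gamma}>1$, and define

$$
a_j=\frac{2w_*\,B(w_*)}{(w_*^2-b_j^2)\,B'(b_j)}.
$$

We have $2w_*/(w_*^2-b_j^2)\le2/(1-b_1^2)=O(\Lambda^2)$. Parts 1 and 2 of Lemma A.2 then give $\sum_j|a_j|=\tilde O(\epsilon^{\omega(\tau)-1})$.

Fix $z$ and $g\in[-1,1]^C$, and put $H(w)=\langle g,\mathrm{softmax}(w^{1/\gamma}z)\rangle$. By Lemma A.1 with $\theta'=\theta/(1+1/\Lambda)$, the function $H$ is analytic and $O(\Lambda)$ at every nonzero $w$ with $\mathrm{Re}\,w\ge0$. Integrate

$$
\frac{H(w)}{B(w)}\cdot\frac{2w_*}{w^2-w_*^2}
$$

around the boundary of a right half-annulus centered at $0$. The integrand is bounded near $0$ and is $O(|w|^{-2})$ at infinity, so both arcs vanish in the limit. The poles at $w_*$ and $b_1,\dots,b_m$ have total residue

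$$
\frac{H(w_*)-\sum_ja_jH(b_j)}{B(w_*)}.
$$

Since $|B|=1$ on the imaginary axis,

$$
\Big|H(w_*)-\sum_ja_jH(b_j)\Big|\le B(w_*)\cdot O(\Lambda)\cdot\frac1{2\pi}\int_{\mathbb R}\frac{2w_*\,dt}{t^2+w_*^2}=\tilde O(\epsilon^{\omega(\tau)}).
$$

Taking the supremum over $g$ gives the $\ell_1$ bound. ∎

### A.4 Proof of Corollary 3.2

Constants here may depend on $C$ and $\tau$. Write $\omega=\omega(\tau)$. Take a successful student with $q$ queries, tolerance $\xi$, and temperatures $\ge\tau$.

We simulate each query at a temperature $\tau'\in[\tau,1)$. Ask the same query at $\tau_1,\dots,\tau_m$ with tolerance $\epsilon$, and combine the answers with the coefficients of Theorem 3.1. Since $\omega(\tau')\ge\omega$, the total error is at most $\Lambda^{A_0}\epsilon^{\omega}$ for some $A_0=A_0(C)$. This is at most $\xi$ for

$$
\epsilon=c_0\big(\xi/\log^{A_0}(e/\xi)\big)^{1/\omega}
$$

with a small enough constant $c_0$. All other queries are asked directly, with tolerance $\epsilon\le\xi$.

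The simulation is a successful warm student. Its cost is at most

$$
qm/\epsilon^2\le O(1)\cdot(q/\xi^2)^{1/\omega}\log^{O(1)}(e\,q/\xi^2).
$$

Let $q/\xi^2$ tend to $\mathrm{cost}(\tau)$, use $\mathrm{cost}(\tau)\le Q$ inside the logarithm, and rearrange. ∎

## Appendix B. Proofs of results in Section 4

To prove Lemma 4.1, we express the rational function of Appendix A.2 as a signed mixture of the curves $\beta\mapsto K(\beta z)$. This is a deconvolution, so we first need a lower bound on the Mellin transform of $K$.

### B.1 The Mellin transform of the softmax

For $0<\mathrm{Re}\,s<1$, let

$$
M(s)=\int_0^\infty\big(K(t)-K(0)\big)\,t^{-s-1}\,dt.
$$

**Lemma B.1.** There is $A=A(C)$ such that $|M(\sigma+\mathrm i\eta)|\ge\sigma^Ae^{-\theta|\eta|}$ for all sufficiently small $\sigma>0$ and all real $\eta$.

*Proof.* Write $s=\sigma+\mathrm i\eta$. By conjugation, assume $\eta\ge0$. Since $K(t)=\frac12+\frac12\tanh\frac{t-L}2$, the partial fraction expansion of $\tanh$ gives

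$$
K(t)-K(0)=\sum_{l\text{ odd}}\frac{t}{\rho_l(t-\rho_l)},\qquad\rho_l=L-\pi\mathrm il,
$$

where $l$ ranges over odd integers of both signs. For $t>0$ we have $|t-\rho_l|=\Omega(t+|\rho_l|)$. The $l$-th term thus contributes $O_\sigma(|\rho_l|^{-1-\sigma})$ to the absolute integral, and we may integrate term by term. The standard formula $\int_0^\infty t^{-s}(t+a)^{-1}dt=\pi a^{-s}/\sin\pi s$, valid for $a\notin(-\infty,0]$, yields

$$
M(s)=-\frac{\pi}{\sin\pi s}\sum_{l\text{ odd}}(-L+\pi\mathrm il)^{-1-s}. \tag{6}
$$

*Case $C=2$.* Here $L=0$ and $\theta=\pi/2$. Pairing $l$ with $-l$ gives

$$
M(s)=\frac{\pi^{-s}}{\cos(\pi s/2)}\sum_{l=1,3,5,\dots}l^{-1-s}.
$$

By its Euler product, the sum has modulus at least $1/\zeta(1+\sigma)\ge\sigma/2$. Also $|\cos(\pi s/2)|\le e^{\pi\eta/2}$, which proves the claim.

*Case $C>2$.* Let $h(x)=(-L+\pi\mathrm ix)^{-1-s}$, and suppose $0<\sigma\le1/2$ and $\eta\ge1$. Then $|h(1)|=\Theta(e^{(\pi-\theta)\eta})$ and $|h(-1)|=O(1)$.

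Put $\vartheta=\arg(-L+3\pi\mathrm i)$, which is less than $\pi-\theta$ because $L>0$. On each half-line $\pm x\ge3$, the sum of $h$ over the odd integers differs from $\frac12\int h$ by at most $\int|h'|=O(\eta e^{\vartheta\eta})$. Direct integration gives $|\int h|=O(e^{\vartheta\eta}/|s|)$. These bounds are uniform in $\sigma$, so the term $h(1)$ dominates the sum in (6) for all $\eta\ge\eta_0(C)$. As $|\sin\pi s|\le e^{\pi\eta}$, we get $|M(s)|=\Omega(e^{-\theta\eta})$ in this range.

For $0\le\eta\le\eta_0$, integration by parts gives $sM(s)=\int_0^\infty K'(t)t^{-s}\,dt$. The right side is analytic on $\mathrm{Re}\,s<1$ and is nonzero at $s=0$. It therefore has finitely many zeros, each of finite order, in the rectangle $0\le\sigma\le1/2$, $0\le\eta\le\eta_0$. For small $\sigma$, each zero is at distance at least $\sigma$ from $s$. Factoring out the zeros gives $|M(s)|\ge\sigma^{A}$. ∎

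### B.2 Proof of Lemma 4.1

**The target curve.** Define $B$ with $m=\lceil3\Lambda/\Delta\rceil$. Let $\gamma=\alpha/(1+1/\Lambda)$ and

$$
G(\beta)=\frac{\beta^\gamma}{1+\beta^\gamma}\,B(\beta^\gamma).
$$

By Lemma A.2,

$$
|G(1/\tau)|=\tilde O(\epsilon)\quad(\tau\ge1),\qquad 0<G(1/\tau)=\tilde\Theta(\epsilon^{\omega(\tau)})\quad(\tau\le1). \tag{7}
$$

The function $G$ is analytic on the sector $|\arg\beta|\le\theta_+:=\theta(1+1/\Lambda)$, where it satisfies $|G(\beta)|\le\min(1,|\beta|^\gamma)$.

**Deconvolution.** Set $\sigma=1/\Lambda$ and $s=\sigma+\mathrm i\eta$, and let $\widehat G(s)=\int_0^\infty G(\beta)\beta^{-s-1}d\beta$. Rotate the ray of integration to $\arg\beta=-\operatorname{sign}(\eta)\,\theta_+$. This is allowed because $0<\sigma<\gamma$, and it gives $|\widehat G(s)|=O(\Lambda e^{-\theta_+|\eta|})$.

Since $\theta_+-\theta=\theta/\Lambda$, Lemma B.1 implies $\int_{\mathbb R}|\widehat G(s)/M(s)|\,d\eta=\tilde O(1)$. Define

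$$
\nu(z)=\frac1{2\pi}\int_{\mathbb R}\frac{\widehat G(s)}{M(s)}\,z^{-s}\,d\eta.
$$

This function is real by conjugate symmetry, and $|\nu(z)|=\tilde O(z^{-\sigma})$. Fubini's theorem and Mellin inversion give, for $\beta>0$,

$$
\int_0^\infty\big(K(\beta z)-K(0)\big)\,\nu(z)\,\frac{dz}z=\frac1{2\pi}\int_{\mathbb R}\widehat G(s)\,\beta^s\,d\eta=G(\beta). \tag{8}
$$

**Truncation.** Restrict the measure $\nu(z)\,dz/z$ to $[\epsilon^2,e^{\Lambda^2}]$. As $\epsilon^{-\sigma}=e$, the restriction has total variation norm $\tilde O(1)$. We have $|K(\beta z)-K(0)|\le\min(1,\beta z)$. Hence, for $\beta\le1/\epsilon$, each discarded tail contributes $\tilde O(\epsilon)$ to (8).

**Discretization.** Split the range of $u=\log z$ into $O(\Lambda^2)$ intervals of length at most $\theta/4$. By Lemma A.1, the map $u\mapsto K(\beta e^u)$ is analytic and $O(1)$ on $|\mathrm{Im}\,u|\le\theta/2$, uniformly in $\beta>0$. On each interval, its Taylor polynomial of degree $\lceil\Lambda\rceil$ at the midpoint therefore has error $O(\epsilon)$.

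By Carathéodory's theorem, we can replace the positive and negative parts of the measure on each interval by $O(\Lambda)$ atoms with the same moments in $u$ up to that degree. This leaves $O(\Lambda^3)$ atoms, does not increase the norm, and changes (8) by $\tilde O(\epsilon)$.

**Exact constraints.** Add an atom at $0$ that makes the total mass zero. It accounts for the term $-K(0)$ in (8). The resulting measure satisfies $F(0)=0$ and

$$
|F(\beta)-G(\beta)|=\tilde O(\epsilon)\qquad\text{for }0<\beta\le1/\epsilon. \tag{9}
$$

In particular $|F(1)|=\tilde O(\epsilon)$. Now subtract $\frac{F(1)}{K(1)-K(0)}(\delta_1-\delta_0)$. This makes $F(1)=0$ and preserves both $F(0)=0$ and (9).

The three properties follow from (7) and (9), using $\omega(\tau_0)<1$ for the third. They persist when we divide $\mu$ by a factor $\tilde O(1)$ to bring its norm below $1/(10C)$. ∎

*Remark.* Suppose only temperatures at most $T$ are allowed, where $T\ge1$. Before imposing the exact constraints, move each atom $z$ to $\min(z,T\Lambda)$. This preserves the total mass and changes $K(\beta z)$ by at most $C\epsilon$ for $\beta\ge1/T$. Lemma 4.1 and Theorem 4.2 then hold on the allowed range of temperatures, with all $z_j\le T\Lambda$.

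### B.3 Proof of Theorem 4.2

**The cue and the sampled label.** Fix a query. Let $\hat y$ be a label sampled from the queried checkpoint at the queried temperature $\tau'$. For a data query, let $\hat y=y$. The value of the query is $\mathbb E\,g_{\hat y}(x)$.

Let $P_a$ be the law of $(c,\hat y)$ when $z_J\sim\lambda_a$. It does not depend on $S$. Given $v$, the law of $(c,\hat y)$ is $\frac1k\sum_{j\in S}P_{v_j}$. By construction,

$$
\Pr[c=1\mid J]=\frac{1+(C-1)e^{-z_J}}C=\frac1{CK(z_J)}.
$$

Together with (2), this gives $P_1(c=1)-P_0(c=1)=\int d\mu=CF(0)=0$. There are three cases.

- For a uniform checkpoint, $\hat y$ is uniform and independent of $c$. Hence $P_1=P_0$.
- For the data or the final checkpoint, the outcome $(1,0)$ has probability $1/C$, the outcome $(0,0)$ is impossible, and the nonzero classes are symmetric. Again $P_1=P_0$.
- For the intermediate checkpoint, (2) gives $P_1(1,0)-P_0(1,0)=F(1/\tau')$. The outcome $(0,0)$ is impossible and the nonzero classes are symmetric, so $\|P_1-P_0\|_1=2|F(1/\tau')|$.

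**Upper bound.** At the intermediate checkpoint and temperature $\tau$,

$$
\mathbb E[p_0(x;\tau)\mid v]=P_0(1,0)+\frac{F(1/\tau)}k\sum_{j\in S}v_j.
$$

This proves (3). Query the $d$ correlations with tolerance at most $F(1/\tau)/(5k)$, and keep the indices whose answers exceed $F(1/\tau)/(4k)$. These are exactly the elements of $S$. The $S$-sum of the first block then equals $y$. Property 3 of Lemma 4.1 completes part 1.

**Decomposing a query.** Let $W$ be the tuple of all $R=r+1$ blocks. Write $\Sigma_S(W)\in\mathbb Z_C^R$ for their $S$-sums, $D$ for the vector of encoded digits, and $U=(c,v,\hat y)$. The query is a function $g(W,U)\in[-1,1]$.

Every checkpoint depends on $x$ only through $(D,c)$. So, given $(D,U)$, the tuple $W$ is uniform subject to $\Sigma_S(W)=D$. Its density with respect to the uniform distribution is

$$
\sum_{a\in\mathbb Z_C^R}\chi_{a,S}(W)\,e^{-2\pi\mathrm i\langle a,D\rangle/C},\qquad\chi_{a,S}(W)=e^{2\pi\mathrm i\langle a,\Sigma_S(W)\rangle/C}.
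$$

Let $W'$ be uniform and independent of everything else, and put $\hat g_u(a,S)=\mathbb E[g(W',u)\chi_{a,S}(W')]$. Separating the term $a=0$ gives

$$
\mathbb E\,g(W,U)=\mathbb E\,g(W',U)+\mathrm{rem}(S),\qquad|\mathrm{rem}(S)|\le\mathbb E\sum_{a\ne0}|\hat g_U(a,S)|. \tag{10}
$$

The characters $\chi_{a,S}$ with $a\ne0$ are all distinct. Indeed, the coefficients of the tokens $u_0$ determine $a$, and any block with a nonzero coefficient determines $S$.

Since $v$ is uniform, each of the $2C\cdot2^d$ values of $U$ has probability at most $2^{-d}$, for every $S$. The Cauchy–Schwarz inequality and Parseval's identity now give

$$
\sum_S|\mathrm{rem}(S)|^2\le C^R\,2^{-d}\sum_u\sum_S\sum_{a\ne0}|\hat g_u(a,S)|^2\le2C^{R+1}=\tilde O(1). \tag{11}
$$

**Lower bounds.** Let $g^\circ$ be the value that $\mathbb E\,g(W',U)$ would take if $(c,\hat y)$ had law $P_0$ and were independent of $v$. This number does not depend on $S$.

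In part 3, $\mathbb E\,g(W',U)=g^\circ$ exactly, by the three cases above and $F(1)=0$. In part 2, the difference is at most $2\sup_{\tau'\ge\tau}|F(1/\tau')|$. By property 2 of Lemma 4.1, this is at most $\xi/2$ when $A$ is large enough.

Let the adversary answer $g^\circ$ whenever this is within the tolerance, and the exact value otherwise. Fix the student's random bits, and consider the run in which every answer is $g^\circ$. This run, including its output predictor $\pi$, does not depend on $S$. By (11), for all but $\tilde O(q/\xi^2)$ supports, every query of the run has $|\mathrm{rem}(S)|\le\xi/2$. For those supports it is the actual run.

Finally, apply (10) to the data query $\mathbf 1\{\pi(x)=y\}$. The label $y$ is uniform and independent of $(W',v)$. The main term is therefore at most

$$
\Pr[\pi(W',c{=}1,v)=y]+\Pr[c=0]\le\frac1C+\frac1{20},
$$

since $c=0$ requires $z_J\ne0$. By (11), the remainder exceeds $1/20$ for only $\tilde O(1)$ supports.

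So the student's accuracy is at most $1/C+0.1<0.9$, except on $\tilde O(q/\xi^2)$ supports. Averaging over the random bits, success requires $\tilde O(q/\xi^2)\ge\frac23\binom dk$. This proves parts 2 and 3. ∎

### B.4 Proof of Corollary 4.3

Here $\Lambda=\Theta(d)$ and $\binom dk\ge2^d/(d+1)$.

For the lower bounds, consider a successful student with temperatures $\ge\tau$, where $\tau\le1$. If $\xi<\Lambda^A\epsilon^{\omega(\tau)}$, its cost is at least $\xi^{-2}\ge2^{\omega(\tau)d}/\mathrm{poly}(d)$. Otherwise, part 2 of Theorem 4.2 gives cost at least $2^d/\mathrm{poly}(d)$. Part 3 gives the one-shot bound.

For the upper bounds, part 1 gives cost $2^{\omega(\tau)d}\,\mathrm{poly}(d)$ for each fixed $\tau<1$, and also for $\tau=1/d$. In the latter case $\omega(\tau)\le\tau^\alpha\le1/d$, so the cost is polynomial. For the first two rows, use one data query of tolerance $1/5$ to test the accuracy of each candidate support. The true support has accuracy 1 and every other has accuracy $1/C$, so the cost is $O(2^d)$. ∎
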